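# A Length-Free Bound for Product Tests on the Local Leakage of Shamir's Secret Sharing Scheme over Large Prime Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Shamir's secret sharing scheme against arbitrary local leakage tie the threshold $t$ to the number of parties $n$. For unrestricted distinguishers, some such dependence is unavoidable. In this paper, we ask whether it is also needed for the parity of the leaked bits and, more generally, for product tests. We show that it is not, provided that the prime field is sufficiently large in terms of $n$. For $n\ge t\ge2$, every prime $p\ge p_0(n)$ and arbitrary evaluation points, the best advantage of a product test on $q$-valued local leakage lies between $\exp(-2t/q^2)$ and $O(\exp(-\Omega(t/q^2)))$, with absolute constants. We also show that, for any fixed $n\ge t\ge3$, every local conversion to additive shares over a fixed finite abelian group has error at least $1/8-o(1)$ as $p\to\infty$. Our proof replaces the shares by a random point of a connected nilmanifold and applies Kneser's inequality to small displacements of that point. It gives no explicit value of $p_0(n)$.

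## I. Introduction

In Shamir's $(n,t)$-secret sharing scheme [15], any $t$ of the $n$ shares determine the secret, and fewer shares are independent of it. Benhamouda, Degwekar, Ishai, and Rabin [2] asked what remains of this guarantee when a few bits leak from every share. They conjectured that, over prime fields, 1-bit local leakage is harmless whenever $t/n$ is bounded away from zero.

Sun and Wootters [16] and Nguyen [13] reached rates slightly below $1/2$, and Zhang, Wang, and Kong [18] reached $0.489$. The latter authors then proved the conjecture [19], with statistical distance $(2/\pi)^te^{o(n)}$ for $t=\Omega(n)$. The number of parties cannot be removed from such statements. Nielsen and Simkin [14] gave an attack at thresholds of order $n/\log n$ over fields of polynomial size. Over any prime field, sufficiently many parties can amplify a small advantage by repetition (Remark 1).

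One statistic plays a special role in this subject: the parity of the leaked bits. It is the distinguisher in the attack of Maji et al. [11], and it is the quantity that a conversion to XOR shares must control. The analysis in [18] also expands the statistical distance in parities. A key step there is a decorrelation estimate for products of Boolean functions [18, Lemma 7]. For a generalized Reed–Solomon code $C$ of dimension $d$ and length $m$ with $d\le m\le 11d/10$, and for $p\ge\max\{m,3000\}$, it states that
$$\Big|\mathbb E_{\mathbf X\leftarrow C}\prod_i f_i(X_i)-\prod_i\mathbb E f_i\Big|\le m^{O(1)}(16/25)^d .$$
The decay depends only on the dimension, while the hypothesis and the prefactor involve the length. This suggests the following question.

> Does the length matter at all? If $t$ is fixed, can more and more parties arrange for the parity of their leaked bits to reveal the secret?

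Table I compares our answer with earlier bounds.

**Table I.** Bounds on the advantage for arbitrary 1-bit leakage and arbitrary evaluation points.

| Result | Tests | Parties | Advantage | Prime field |
|---|---|---|---|---|
| [18, Lemma 7] | Parity | $n\le1.1(t-1)$ | $n^{O(1)}(16/25)^{t-1}$ | $p>n$, $p\ge3000$ |
| [18] | All | $t\ge0.489n$ | $e^{-\Omega(n)}$ | $p>n$ |
| [19] | All | $t=\Omega(n)$ | $(2/\pi)^te^{o(n)}$ | $p>n$ |
| **This work** | Product tests | **Any $n\ge t$** | $O(e^{-\Omega(t)})$ | $p\ge p_0(n)$ |

### A. Our Contribution and Main Techniques

Let each party leak a value $f_i(X_i)\in[q]$ of its share $X_i$. A *product test* is a statistic $\prod_i\varphi_i(f_i(X_i))$, where the $\varphi_i$ are complex-valued and bounded by one. Parities and characters of modular sums are examples.

**Main result.** For every prime $p\ge p_0(n)$, the best advantage of a product test lies between $\exp(-2t/q^2)$ and $O(\exp(-\Omega(t/q^2)))$. The implied constants do not depend on $n$ (Theorem 5). The upper bound holds for every linear code, with its dual distance in place of $t$ (Theorem 4).

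Thus, over large fields, the parties beyond the first $t$ change the exponent by at most a constant factor. For $p\ge p_0(n)$ and 1-bit leakage, it follows that any sufficiently small constant multiple of $t$ parities can be revealed together. The total number of ones in the leakage can be revealed once $t$ exceeds a large constant multiple of $\log n$ (Corollary 1).

**Share conversion.** Suppose that each party locally maps its share into a fixed finite abelian group, and that the outputs should add up to different prescribed values for two different secrets. For $t=2$, this is possible with error $1/p$. We show that for every fixed $n\ge t\ge3$ the error is at least $1/8-o(1)$ as $p\to\infty$ (Theorem 6).

Our results do not subsume those of [18], [19], which cover all tests and all primes $p>n$. We obtain $p_0(n)$ by compactness, and we have not optimized the absolute constants. We next outline the proof.

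*A connected model.* For fixed $n$ and large $p$, the leakage is statistically close to local leakage from a random point $Y$ of a nilmanifold. The coordinates of $Y$ are still $(t-1)$-wise independent. Because $p$ is prime, the nilmanifold is connected.

*Small displacements.* Connectedness lets us move $Y$ so slightly that only a small multiple of $t$ leaked values are expected to change, however large $n$ is. The changes are $(t-1)$-wise independent. At this scale, that is enough to compute how the product decorrelates from its translate.

*Growth of balls.* To obtain exponential decay, we need exponentially many small displacements that are far from each other. On a torus, we obtain them from a Brunn–Minkowski inequality, which gains a constant factor from each of $\Omega(t/q^2)$ independent coordinates.

*Combining the estimates.* A nilmanifold is a tower of torus bundles, whose height may grow with $n$. We show that the torus estimate is needed at only one level, so the height does not enter the bound.

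### B. Related Works

*a) Bounded independence and product tests.* Gopalan, Kane, and Meka [6] showed that bounded independence fools product tests of small total variance, and Lemma 2 is a version of their estimate. Independence alone does not suffice in general: uniform strings of even weight are $(n-1)$-wise independent. See [3] for other moduli. Haramaty, Lee, and Viola [9] fool products by adding independent noise. In our setting no noise is added, and connectedness takes its place.

*b) Share conversion.* Approximate two-party conversion underlies the homomorphic secret sharing of Boyle, Gilboa, and Ishai [4]. Benhamouda et al. [2] ruled out its analogue for additive sharing among three or more parties, and for Shamir's scheme with a threshold above half. Over large fields, Theorem 6 covers every threshold $t\ge3$, with an error bound independent of $n$.

*c) Higher-order Fourier analysis.* Nguyen [13] bounds leakage correlations by products of Gowers norms whose order grows with $n/t$, and the bounds weaken accordingly. In [18], Pollard's theorem controls the $U^3$ norm. Our use of Kneser's inequality is a continuous counterpart of that step. Candela and Sisask [5] used periodic nilsequences to pass from linear patterns modulo large primes to nilmanifolds. Proposition 1 follows their strategy, but allows the linear forms to vary with $p$.

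## II. Preliminaries

*Notations.* Throughout, $p$ is prime, $q\ge2$ is an integer, and $e(x)=\exp(2\pi\mathrm ix)$. We write $\mathbb D$ for the closed unit disc, $\Delta_q$ for the set of probability vectors on $[q]$, and $\mathsf{SD}$ for statistical distance. Compact groups carry their Haar probability measure $\mu$. We fix $c=10^{-6}$.

### A. Secret Sharing and Product Tests

**Definition 1 (Shamir's scheme).** Let $2\le t\le n<p$, and fix distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_p^*$. For a secret $s$, choose a uniform polynomial $P$ of degree less than $t$ with $P(0)=s$, and set $\mathsf{share}(s)_i=P(\alpha_i)$.

We call a linear code $C\subseteq\mathbb F_p^n$ *$d$-wise independent*, where $d\le n$, if any $d$ coordinates of a uniform codeword are jointly uniform. Equivalently, its dual distance exceeds $d$. The vector $\mathsf{share}(s)$ is uniform on a coset of a $(t-1)$-wise independent code.

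**Definition 2 (Product-test advantage).** For secrets $s_0\ne s_1$, let $\mathsf{Adv}_q(s_0,s_1)$ be the maximum of
$$\Big|\mathbb E\prod_{i}\varphi_i\big(f_i(\mathsf{share}(s_0)_i)\big)-\mathbb E\prod_{i}\varphi_i\big(f_i(\mathsf{share}(s_1)_i)\big)\Big|$$
over all $f_i:\mathbb F_p\to[q]$ and $\varphi_i:[q]\to\mathbb D$.

### B. Nilmanifolds and Gowers Norms

For real-valued $h$ on $\mathbb F_p$, the Gowers norm is given by
$$\|h\|_{U^k}^{2^k}=\mathbb E_{x,\mathbf u}\prod_{\boldsymbol\omega\in\{0,1\}^k}h(x+\boldsymbol\omega\cdot\mathbf u).$$

A *nilmanifold* is a quotient $G/\Gamma$, where $G$ is a connected, simply connected nilpotent Lie group and $\Gamma$ is a discrete cocompact subgroup. A closed connected subgroup $H$ is *rational* if $H\Gamma/\Gamma$ is compact. This orbit then carries a unique $H$-invariant probability measure $m_H$. The terms of the lower central series of a rational subgroup are rational; see [7] for background.

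A sequence $g:\mathbb Z\to G$ is *polynomial of degree at most $k$* if $\log g$ is. By the Baker–Campbell–Hausdorff formula, a product of two such sequences has degree bounded in terms of $k$ and $G$. The sequence is *$p$-periodic* if $g(x+p)\Gamma=g(x)\Gamma$ for all $x$. A *horizontal character* is a continuous homomorphism $\eta:G\to\mathbb R$ with $\eta(\Gamma)\subseteq\mathbb Z$.

We use the inverse theorem of Green, Tao, and Ziegler [8] in its periodic form.

**Theorem 1 ([12, Theorem 1.4]).** *For $k\ge2$ and $\delta>0$, there are $\kappa,M>0$ and a finite list of nilmanifolds with the following property. Suppose that $h:\mathbb F_p\to[-1,1]$ satisfies $\|h\|_{U^k}\ge\delta$. Then there are $G/\Gamma$ in the list, a $p$-periodic polynomial sequence $g$ of degree at most $M$, and an $M$-Lipschitz function $\sigma:G/\Gamma\to[-1,1]$ such that $\mathbb E_x h(x)\sigma(g(x)\Gamma)\ge\kappa$.*

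**Theorem 2 ([7, Theorem 1.16]).** *Fix $G/\Gamma$, a degree bound $k$, a Lipschitz function $F$ on $G/\Gamma$, and $\delta>0$. There are $M$ and a finite set of nonzero horizontal characters with the following property. If $g$ has degree at most $k$ and*
$$\Big|\mathbb E_{x\in[N]}F(g(x)\Gamma)-\int F\,dm_G\Big|>\delta,$$
*then some $\eta$ in the set satisfies $\|\eta(g(x))-\eta(g(x-1))\|_{\mathbb R/\mathbb Z}\le M/N$ for all $x\in[N]$.*

To obtain this form, apply the cited theorem to the filtration that repeats each term of the lower central series $k$ times.

**Definition 3 (Connected model).** A *connected model* consists of nilmanifolds $G_i/\Gamma_i$ for $i\in[n]$, a rational subgroup $H$ of $G=\prod_iG_i$ with respect to $\Gamma=\prod_i\Gamma_i$, and continuous maps $\Psi_i:G_i/\Gamma_i\to\Delta_q$. Its *output* $\mathbf L\in[q]^n$ is generated by sampling $Y=(Y_1,\dots,Y_n)$ from $m_H$ and then, independently for each $i$, sampling $L_i$ from $\Psi_i(Y_i)$. The model is *$d$-wise independent* if any $d$ of the $Y_i$ are independent.

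The next proposition is the only step that needs a large prime. Its proof is deferred to Appendix A.

**Proposition 1.** *Fix $2\le d\le n$, $q$, and $\varepsilon>0$. For every sufficiently large prime $p$, the following holds. Let $\mathbf X$ be uniform on a coset of a $d$-wise independent code in $\mathbb F_p^n$, and let $f_i:\mathbb F_p\to[q]$ be arbitrary. Then some $d$-wise independent connected model satisfies $\mathsf{SD}((f_i(X_i))_i,\mathbf L)\le\varepsilon$.*

### C. Other Useful Results

**Theorem 3 (Kneser [10]).** *Nonempty compact subsets $A,B$ of a compact connected abelian group satisfy $\mu(A+B)\ge\min\{1,\mu(A)+\mu(B)\}$.*

**Lemma 1.** *Let $V$ be a sum of $d$-wise independent $[0,1]$-valued variables, and put $\lambda=d/2000$. Then*
$$\Pr\big[|V-\mathbb EV|\ge\tfrac12\max\{\mathbb EV,\lambda\}\big]\le22e^{-\lambda/24}.$$

*Proof.* By [1, Lemma 2.3], for even $k$ with $4\le k\le d$ and $a>0$,
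$$\Pr[|V-\mathbb EV|\ge a]\le8\big((k\,\mathbb EV+k^2)/a^2\big)^{k/2}.$$
The lemma is trivial if $\lambda<48$. Otherwise, let $k$ be the largest even integer at most $\lambda/12$, and take $a=\frac12\max\{\mathbb EV,\lambda\}$. The base of the power is at most $13/36<1/e$, and $k/2\ge\lambda/24-1$. ∎

The following estimate is proved in Appendix B.

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be $d$-wise independent $\mathbb D$-valued variables with $\sum_i(1-|\mathbb EZ_i|)\le d/1000$. Then*
$$\Big|\mathbb E\prod_iZ_i-\prod_i\mathbb EZ_i\Big|\le4e^{-d/3}.$$

## III. Bounds on Tori

In this section, $K$ is a torus and $\pi_i:K\to K_i$, $i\in[n]$, are continuous homomorphisms to tori. We assume that any $d$ of them are *jointly surjective*, meaning that they map $K$ onto the product of their targets. For uniform $x\in K$, the points $\pi_ix$ are then uniform and $d$-wise independent.

### A. Growth of Balls

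We begin with a Brunn–Minkowski inequality, proved by the usual induction over fibers.

**Lemma 3.** *Let $J$ be a compact abelian Lie group, and let $\pi_i:J\to K_i$, $i\in[m]$, be jointly surjective continuous homomorphisms to tori. If $A,B\subseteq J$ are compact and $\pi_i(A+B)\ne K_i$ for all $i$, then*
$$\mu(A+B)\ge2^m\sqrt{\mu(A)\mu(B)}.$$

*Proof.* We may assume that $A$ and $B$ have positive measure. The case $m=0$ is clear.

For $m\ge1$, the maps $\pi_2,\dots,\pi_m$ are jointly surjective on $\ker\pi_1$. For $x\in K_1$, let $a(x)$, $b(x)$ and $g(x)$ be the measures of the fibers of $A$, $B$ and $A+B$ over $x$, computed by translating the fibers into $\ker\pi_1$. These functions are upper semicontinuous. The induction hypothesis gives
$$g(x+y)\ge2^{m-1}\sqrt{a(x)b(y)}.$$
Put $\alpha=\sup a$ and $\beta=\sup b$. For $0<s<1$,
$$\{a\ge s\alpha\}+\{b\ge s\beta\}\subseteq\{g\ge2^{m-1}s\sqrt{\alpha\beta}\}\subseteq\pi_1(A+B).$$
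The last set is closed and proper, so its measure is less than one. By Theorem 3, the measure of the middle set is at least $\mu\{a\ge s\alpha\}+\mu\{b\ge s\beta\}$. Integrating over $s$, we obtain
$$\mu(A+B)\ge2^{m-1}\sqrt{\alpha\beta}\Big(\frac{\mu(A)}\alpha+\frac{\mu(B)}\beta\Big)\ge2^m\sqrt{\mu(A)\mu(B)}.\qquad∎$$

Now let $z_i$ be measurable functions from $K_i$ to the unit circle. For $u\in K_i$, define
$$\rho_i(u)=\min_{|\omega|=1}\|z_i(\cdot+u)-\omega z_i\|_2,\qquad\text{so that}\qquad\rho_i(u)^2=2-2|\langle z_i(\cdot+u),z_i\rangle|.$$
Each $\rho_i$ is continuous, even and subadditive. The same is therefore true of
$$D(u)=\Big(\sum_i\rho_i(\pi_iu)^2\Big)^{1/2},\qquad u\in K.$$
Write $B(r)=\{u\in K:D(u)\le r\}$, which has positive measure for $r>0$. Put $w_i=\max\rho_i^2\le2$ and $W=\sum_iw_i$.

**Lemma 4.** *Suppose that $0<\tau\le\min\{W,d\}$ and $r^2=\tau/40$. Then*
$$\mu(B(2r))\ge(3/2)^{\lfloor\tau/4\rfloor}\mu(B(r)).$$

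*Proof.* Put $m=\lfloor\tau/4\rfloor$. Draw a set $T$ of $m$ indices without replacement, each time with probability proportional to $w_i$. Before every draw, the remaining weight is at least $W-2m\ge W/2$.

Fix $u\in B(r)$, and call $i$ *bad* if $\rho_i(\pi_iu)^2>w_i/5$. The bad indices have total weight at most $5r^2\le W/8$. Hence $T$ avoids them with probability at least $(3/4)^m$.

Averaging over $u$, we find a set $T$, with $w_i>0$ for all $i\in T$, such that
$$A=\{u\in B(r):\rho_i(\pi_iu)^2\le w_i/5\text{ for all }i\in T\}$$
has measure at least $(3/4)^m\mu(B(r))$. For $i\in T$, subadditivity gives $\rho_i^2\le4w_i/5$ on $\pi_i(A+A)$, so $\pi_i(A+A)\ne K_i$. Since $m\le d$, Lemma 3 gives $\mu(A+A)\ge2^m\mu(A)$. Finally, $A+A\subseteq B(2r)$. ∎

### B. Decorrelation on a Torus

To apply Lemma 4, we need a lower bound on $W$. This is where the size of the leakage alphabet enters.

**Lemma 5.** *If $z_i$ takes at most $q$ values, then $w_i\ge(1-|\mathbb Ez_i|)/(2q^2)$.*

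*Proof.* By Cauchy–Schwarz and Parseval's identity,
$$\mathbb E_u|\langle z_i(\cdot+u),z_i\rangle|\le\Big(\sum_\chi|\widehat{z_i}(\chi)|^4\Big)^{1/2}\le\max_\chi|\widehat{z_i}(\chi)|.$$
Thus $w_i\ge\min_\chi(2-2|\widehat{z_i}(\chi)|)$. For the trivial character, this expression is $2(1-|\mathbb Ez_i|)$.

If $\chi$ is nontrivial and $|\omega|=1$, then $\omega\chi$ is uniform on the circle, because $K_i$ is connected. With probability at least $1/2$, its angular distance from every value of $z_i$ is at least $\pi/(2q)$, so its Euclidean distance is at least $1/q$. Hence
$$2-2|\widehat{z_i}(\chi)|=\min_\omega\|z_i-\omega\chi\|_2^2\ge\frac1{2q^2}.\qquad∎$$

**Proposition 2.** *Let $\Psi_i:K_i\to\Delta_q$ be measurable, let $\varphi_i:[q]\to\mathbb D$, and put $F_i=\sum_a\varphi_i(a)\Psi_{i,a}$. Then*
$$\Big|\mathbb E_{x\leftarrow K}\prod_iF_i(\pi_ix)-\prod_i\mathbb EF_i\Big|\le4\exp(-cd/q^2).$$

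*Proof.* We first reduce to functions of modulus one. Choose a uniform $\theta_i\in(0,1)$ and random points $\zeta_{i,a}$ of the unit circle with means $\varphi_i(a)$, all independently. Set $z_i(y)=\zeta_{i,a}$, where $a$ is the least index with $\sum_{b\le a}\Psi_{i,b}(y)\ge\theta_i$. The random functions $z_i$ are independent, take at most $q$ values, and have pointwise means $F_i$. The difference to be estimated is linear in each function, so it suffices to bound it for fixed $z_i$.

If $\sum_i(1-|\mathbb Ez_i|)\le d/1000$, Lemma 2 applies. Otherwise,
$$\Big|\prod_i\mathbb Ez_i\Big|\le e^{-d/1000},$$
and Lemma 5 gives $W\ge\tau:=d/(2000q^2)$. Put $r^2=\tau/40$, and define
$$Z(x)=\prod_iz_i(\pi_ix),\qquad R(u)=\mathbb E_xZ(x+u)\overline{Z(x)}.$$

Fix $u\in B(4r)$. The variables $Z_i=z_i(\pi_ix+\pi_iu)\overline{z_i(\pi_ix)}$ are $d$-wise independent, and
$$\sum_i(1-|\mathbb EZ_i|)=D(u)^2/2\le8r^2\le d/1000.$$
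Lemma 2 therefore gives
$$|R(u)|\le e^{-D(u)^2/2}+4e^{-d/3}.\tag{1}$$

Let $u,u'$ be independent and uniform on $B(2r)$. Then $u-u'\in B(4r)$. By Lemma 4, the probability that $u-u'\in B(r)$ is at most $(2/3)^{\lfloor\tau/4\rfloor}$. Translation invariance, Cauchy–Schwarz and (1) now yield
$$\begin{aligned}|\mathbb EZ|^2&\le\mathbb E_x\big|\mathbb E_uZ(x+u)\big|^2=\mathbb E_{u,u'}R(u-u')\\&\le(2/3)^{\lfloor\tau/4\rfloor}+e^{-\tau/80}+4e^{-d/3}\le7e^{-\tau/80}.\end{aligned}$$
Thus $|\mathbb EZ|\le3e^{-\tau/160}$. Since both $\tau/160$ and $d/1000$ are at least $cd/q^2$, the proposition follows. ∎

## IV. Bounds on Nilmanifolds

### A. Product Tests

We now extend Proposition 2 to connected models. Applying it at every level of the lower central series would lose a factor equal to the number of levels. We avoid this loss by choosing one level carefully.

**Proposition 3.** *The output of a $d$-wise independent connected model satisfies, for all $\varphi_i:[q]\to\mathbb D$,*
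$$\Big|\mathbb E\prod_i\varphi_i(L_i)-\prod_i\mathbb E\varphi_i(L_i)\Big|\le76\exp(-cd/q^2).$$

*Proof.* Put $\varepsilon_0=\exp(-cd/q^2)$, $\lambda=d/2000$, and $F_i=\sum_a\varphi_i(a)\Psi_{i,a}$. Let $N_1=H$ and $N_{j+1}=[H,N_j]$, and choose $s$ such that $N_s$ is trivial. Write $H_i$ and $N_{j,i}$ for the projections of $H$ and $N_j$ to $G_i$.

We first show that independence survives on the orbits of $N_j$. Let $T\subseteq[n]$ have size at most $d$, and let $H_T$ be the projection of $H$ to $\prod_{i\in T}G_i$. The support of $(Y_i)_{i\in T}$ is the orbit of the identity coset under $H_T$. By independence, it is also the orbit under $\prod_{i\in T}H_i$. Stabilizers are discrete, so these two connected groups have equal dimension. One contains the other, so they coincide. Taking lower central series, we conclude that
$$N_j\text{ projects onto }\prod_{i\in T}N_{j,i}\quad\text{for every }j.\tag{2}$$

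For $y=h\Gamma$ with $h\in H$, the orbit $N_jy=hN_j\Gamma/\Gamma$ is compact. Let $m_{j,y}$ be its unique $N_j$-invariant probability measure, and define $m_{j,y_i}$ on $N_{j,i}y_i$ in the same way. By (2) and uniqueness, the coordinates are $d$-wise independent under $m_{j,y}$, with marginals $m_{j,y_i}$. Normality and uniqueness also show that, for $j'\ge j$, averaging $m_{j',y'}$ over $y'\sim m_{j,y}$ gives $m_{j,y}$. Define
$$F_i^{(j)}(y_i)=\int F_i\,dm_{j,y_i},\qquad\Lambda_j=\mathbb E\prod_iF_i^{(j)}(Y_i),\qquad V_j=\sum_i\big(1-|F_i^{(j)}(Y_i)|\big).$$
Our goal is to bound $|\Lambda_s-\Lambda_1|$. Each $V_j$ is a sum of $d$-wise independent $[0,1]$-valued variables. We prove three estimates.

**a)** *If $\mathbb EV_j>\lambda$, then $|\Lambda_j-\Lambda_1|\le24\varepsilon_0$.*

By Lemma 1, we have $V_j\ge\lambda/2$ except with probability $22\varepsilon_0$. Hence $|\Lambda_j|\le\mathbb Ee^{-V_j}\le23\varepsilon_0$. Also,
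$$|\Lambda_1|\le\prod_i\mathbb E|F_i^{(j)}(Y_i)|\le e^{-\mathbb EV_j}\le\varepsilon_0.$$

**b)** *If $\mathbb EV_j\le\lambda$, then $|\Lambda_s-\Lambda_j|\le48\varepsilon_0$.*

By Lemma 1, we have $V_j\le d/1000$ except with probability $22\varepsilon_0$. At each point $y$ where this holds, Lemma 2 gives
$$\Big|\int\prod_iF_i\,dm_{j,y}-\prod_iF_i^{(j)}(y_i)\Big|\le4\varepsilon_0.$$
At the remaining points, the difference is at most $2$. Averaging over $y$ proves the claim.

**c)** *For every $j<s$, we have $|\Lambda_{j+1}-\Lambda_j|\le4\varepsilon_0$.*

Consider the tori
$$K=N_j/\big(N_{j+1}(N_j\cap\Gamma)\big),\qquad K_i=N_{j,i}/\big(N_{j+1,i}(N_{j,i}\cap\Gamma_i)\big).$$
By (2), any $d$ of the induced maps $K\to K_i$ are jointly surjective. Fix $y=h\Gamma$. The $\Delta_q$-valued function
$$w\longmapsto\int\Psi_i\,dm_{j+1,\,h_iw\Gamma_i},\qquad w\in N_{j,i},$$
descends to $K_i$, because $N_{j+1,i}$ is normal in $H_i$. Moreover, $m_{j,y}$ is the image of Haar measure on $N_j/(N_j\cap\Gamma)$ under $w\mapsto hw\Gamma$, and this Haar measure projects to that of $K$. Proposition 2 therefore gives
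$$\Big|\int\prod_iF_i^{(j+1)}\,dm_{j,y}-\prod_iF_i^{(j)}(y_i)\Big|\le4\varepsilon_0.$$
Averaging over $y$ proves the claim.

If $\mathbb EV_s>\lambda$, then a) completes the proof. Otherwise, let $j$ be the least index with $\mathbb EV_j\le\lambda$. If $j=1$, use b). If $j>1$, then b), c) and a) give
$$|\Lambda_s-\Lambda_1|\le|\Lambda_s-\Lambda_j|+|\Lambda_j-\Lambda_{j-1}|+|\Lambda_{j-1}-\Lambda_1|\le76\varepsilon_0.\qquad∎$$

### B. Sums under Pairwise Independence

Proposition 3 is informative only for large $d$. For $d=2$, a single displacement already gives a useful bound.

**Proposition 4.** *Consider a pairwise independent connected model whose output alphabet is a finite abelian group $\mathbb A$. Suppose that*
$$\sum_i\Big(1-\sum_a\Pr[L_i=a]^2\Big)>\frac12.$$
*Then $\Pr[\sum_iL_i=a]\le7/8$ for every $a\in\mathbb A$.*

*Proof.* Realize $L_i$ as a function of $Y_i$ and an independent uniform $\theta_i\in\mathbb R/\mathbb Z$. The connected group $H\times(\mathbb R/\mathbb Z)^n$ acts on the sample space $\Omega=(H\Gamma/\Gamma)\times(\mathbb R/\mathbb Z)^n$. The action is coordinatewise, transitive and measure-preserving. For a group element $u$, put
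$$S_u(\omega)=|\{i:L_i(u\omega)\ne L_i(\omega)\}|.$$
Let $P=(\mathbf 1[L_i=a])_{i,a}$, regarded as a vector-valued element of $L^2(\Omega)$. Then $\mathbb ES_u=n-\langle P\circ u,P\rangle$. This is continuous in $u$ and vanishes at the identity.

The closed convex hull of the orbit of $P$ has a unique element of minimum norm. That element is invariant, hence constant, hence equal to $\mathbb EP$. It follows that
$$\sup_u\mathbb ES_u\ge n-\langle\mathbb EP,P\rangle>1/2.$$
By connectedness, some $u$ satisfies $\mathbb ES_u=1/2$.

Since $S_u$ is a sum of pairwise independent indicators, $\mathbb ES_u^2\le3/4$. Therefore,
$$\Pr[S_u=1]\ge\mathbb E[2S_u-S_u^2]\ge1/4.$$
When $S_u(\omega)=1$, the sums $\sum_iL_i(\omega)$ and $\sum_iL_i(u\omega)$ differ, so at least one of them differs from $a$. The two sums have the same distribution, so $2\Pr[\sum_iL_i\ne a]\ge1/4$. ∎

## V. Proof of the Main Theorems

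We now return to $\mathbb F_p$, beginning with the decorrelation estimate for codes.

**Theorem 4 (Length-free decorrelation).** *For every $n$, there is $p_0(n)>n$ such that the following holds for all primes $p\ge p_0(n)$. Let $\mathbf X$ be uniform on a coset of a $d$-wise independent code in $\mathbb F_p^n$. If each $F_i:\mathbb F_p\to\mathbb D$ takes at most $q$ values, then*
$$\Big|\mathbb E\prod_iF_i(X_i)-\prod_i\mathbb EF_i\Big|\le80\exp(-cd/q^2).$$

*Proof.* The claim is trivial if $d<2$ or $q>n$. Hence only finitely many pairs $(d,q)$ need to be considered for each $n$.

Write $F_i=\varphi_i\circ f_i$ with $f_i:\mathbb F_p\to[q]$, and apply Proposition 1 with $\varepsilon=e^{-n}/(n+1)$. Passing to the model changes the expectation of the product by at most $2\varepsilon$, and the product of the expectations by at most $2n\varepsilon$. Since $2e^{-n}\le2\exp(-cd/q^2)$, Proposition 3 gives the result. ∎

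**Theorem 5 (Main theorem).** *Let $2\le t\le n$ and $q\ge2$, and let $p\ge p_0(n)$ be prime. For any distinct nonzero evaluation points and any secrets $s_0\ne s_1$,*
$$\exp(-2t/q^2)\le\mathsf{Adv}_q(s_0,s_1)\le160\exp\big(-c(t-1)/q^2\big).$$

*Proof.* For the upper bound, apply Theorem 4 with $d=t-1$ to both secrets.

For the lower bound, we use a $q$-ary form of the attack in [11]. Let $X_i=\mathsf{share}(s)_i$, and choose Lagrange coefficients with $\sum_{i\le t}\ell_iX_i=s$. Choose $b\in\mathbb F_p$ with $b(s_0-s_1)=(p-1)/2$.

The function $z(x)=e(\lfloor qx\rfloor/q)$ on $\mathbb R/\mathbb Z$ takes $q$ values, and $|\widehat z(1)|=\kappa_q:=(q/\pi)\sin(\pi/q)$. For $\boldsymbol\theta\in(\mathbb R/\mathbb Z)^t$, consider the product test
$$\Pi_{\boldsymbol\theta}=\prod_{i\le t}z(b\ell_iX_i/p+\theta_i).$$
For uniform $\boldsymbol\theta$ and fixed shares,
$$\mathbb E_{\boldsymbol\theta}\Big[e\Big(-\sum_i\theta_i\Big)\Pi_{\boldsymbol\theta}\Big]=\widehat z(1)^t\,e(bs/p).\tag{3}$$
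Hence some $\boldsymbol\theta$ has advantage at least $\kappa_q^t|e(bs_0/p)-e(bs_1/p)|\ge\kappa_q^t$.

By Euler's product for the sine, $-q^2\ln\kappa_q$ is nonincreasing in $q$. Its value at $q=2$ is $4\ln(\pi/2)<2$. Thus $\kappa_q\ge\exp(-2/q^2)$. ∎

**Corollary 1 (Aggregated leakage).** *Under the assumptions of Theorem 5, let $\mathbb A$ be a finite abelian group, and let each $f_i:\mathbb F_p\to\mathbb A$ take at most $q$ values. Put $S(s)=\sum_if_i(\mathsf{share}(s)_i)$. Then*
$$\mathsf{SD}(S(s_0),S(s_1))\le80\sqrt{|\mathbb A|}\,\exp\big(-c(t-1)/q^2\big).$$

*Proof.* Every character of $\mathbb A$, evaluated at $S(s)$, is a product test. By Cauchy–Schwarz and Parseval's identity, the distance is at most $\frac12\sqrt{|\mathbb A|}\,\mathsf{Adv}_q(s_0,s_1)$. ∎

For 1-bit leakage, the choice $\mathbb A=\mathbb F_2^k$ covers any $k$ fixed parities jointly. The choice $\mathbb A=\mathbb Z/(n+1)\mathbb Z$ covers the number of ones.

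**Theorem 6 (Share conversion).** *Fix $3\le t\le n$, a finite abelian group $\mathbb A$, and $\delta>0$. For every sufficiently large prime $p$, the following holds for all distinct nonzero evaluation points. For any $f_i:\mathbb F_p\to\mathbb A$, any secrets $s_0\ne s_1$, and any $a_0\ne a_1$ in $\mathbb A$,*
$$\frac12\sum_{j\in\{0,1\}}\Pr\Big[\sum_if_i(\mathsf{share}(s_j)_i)\ne a_j\Big]\ge\frac18-\delta.$$

*Proof.* Let $\beta_i=\Pr[f_i(x)\ne f_i(x')]$ for independent uniform $x,x'\in\mathbb F_p$.

Suppose first that $\sum_i\beta_i\le3/4$. The function $f_i$ differs from its most likely value with probability at most $\beta_i$. Under either secret, all parties therefore output their most likely values with probability at least $1/4$. The sum of these values differs from $a_0$ or from $a_1$, so one of the two error probabilities is at least $1/4$.

Now suppose that $\sum_i\beta_i>3/4$. For each secret, apply Proposition 1 with $d=2$ and $\varepsilon=\min\{\delta,1/(16n)\}$. Passing to the model changes each $\beta_i$ by at most $2\varepsilon$, so Proposition 4 applies. Both error probabilities are then at least $1/8-\varepsilon$. ∎

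By averaging, the same bound holds when the parties share randomness that is independent of their shares.

The condition $t\ge3$ is necessary. For $t=2$, two parties can apply affine maps to their shares to obtain $x$ and $x+j$, where $s_j$ is the secret and $x$ is uniform. The parities of their representatives in $\{0,\dots,p-1\}$ add up to $j$ modulo $2$, unless $j=1$ and $x=p-1$.

**Remark 1 (Unrestricted tests).** Theorem 5 cannot hold for the statistical distance of the whole leakage. Take $q=2$, form $k=\lfloor n/t\rfloor$ disjoint groups of $t$ parties, and run the attack from Theorem 5 in each group. Choose the offsets independently for different groups, and uniformly subject to having a prescribed sum $\theta$ within each group.

The $k$ group parities are then independent and identically distributed. By (3), for a suitable $\theta$, their means under $s_0$ and $s_1$ differ by at least $(2/\pi)^t$. Once $k$ exceeds a large constant multiple of $(\pi/2)^{2t}$, their empirical mean distinguishes the secrets with advantage $0.9$. The offsets can then be fixed by averaging.

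**Remark 2 (Field size).** We do not know whether Theorems 4–6 hold for all $p>n$. The conclusion of Proposition 4 can fail over small fields. Take $n=p-1$, $t=3$ and secret $0$, and let each party indicate whether its share is zero. The hypothesis of Proposition 4 on the marginals holds, but exactly one share vanishes with probability $(1-1/p)^2$.

## Appendix A. Proof of the Reduction to Connected Models

We first show that limits of sequences with prime period are connected.

**Lemma 6.** *Fix a nilmanifold $G/\Gamma$. For $p$ in an infinite set of primes, let $g_p$ be $p$-periodic polynomial sequences of uniformly bounded degree. Suppose that, for every rational $\beta\in(0,1]$, the law of $g_p(x)\Gamma$ for uniform $x\in[\lfloor\beta p\rfloor]$ converges weakly to the same measure $\nu$. Then $\nu=a\,m_H$ for some $a\in G$ and some rational subgroup $H$.*

*Proof.* We use induction on $\dim G$ and pass to subsequences freely.

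Write $g_p(0)=a_p\gamma_p$, where $\gamma_p\in\Gamma$ and $a_p$ lies in a fixed compact set. We may assume that $a_p\to a$. Replacing $g_p$ by $a_p^{-1}g_p\gamma_p^{-1}$ and $\nu$ by $a^{-1}\nu$, we may assume that $g_p(0)$ is the identity. If $\nu=m_G$, we are done. This includes the case $\dim G=0$.

Otherwise, Theorem 2 gives a fixed nonzero horizontal character $\eta$ and a constant $M\ge1$ such that
$$\|\eta(g_p(x))\|_{\mathbb R/\mathbb Z}\le Mx/p\qquad(x\in[p]).$$
Taking $\beta\le1/(6M)$, we obtain $\int\cos(2\pi\eta)\,d\nu\ge1/2$. Taking $\beta=1$ then shows that, for large $p$,
$$\big|\mathbb E_{x\in[p]}\,e(\eta(g_p(x)))\big|\ge1/3.\tag{4}$$

Write $\eta=b\eta_0$, where $b$ is a positive integer and $\eta_0(\Gamma)=\mathbb Z$. The real polynomial $Q_p=\eta_0\circ g_p$ vanishes at zero and has degree at most some fixed $k$. Expand it as $Q_p(x)=\sum_{j=1}^kc_j\binom xj$. By periodicity, the polynomial
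$$Q_p(x+p)-Q_p(x)=\sum_{i=0}^{k-1}\binom xi\sum_{j>i}c_j\binom p{j-i}$$
is integer-valued, so every inner sum is an integer. For $p>k$, all the binomial coefficients $\binom p{j-i}$ here are divisible by $p$. Downward induction on $i$ gives $pc_j\in\mathbb Z$ for all $j$.

Thus $pQ_p$ defines a polynomial over $\mathbb F_p$ of degree at most $k$ with zero constant term. If it were nonzero, Weil's bound would make the left side of (4) at most $k/\sqrt p$ for $p>b$. Hence it is zero for large $p$, and $Q_p$ is integer-valued.

Choose $\gamma\in\Gamma$ with $\eta_0(\gamma)=1$, and put
$$g'_p(x)=g_p(x)\gamma^{-Q_p(x)}.$$
These polynomial sequences have bounded degree, take values in $G'=\ker\eta_0$, and satisfy $g_p'(x)\Gamma=g_p(x)\Gamma$. The group $G'$ is connected and has smaller dimension than $G$. It is rational, because $G'\Gamma=\eta_0^{-1}(\mathbb Z)$ is closed. The induction hypothesis, applied on $G'/(G'\cap\Gamma)$, completes the proof. ∎

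*Proof of Proposition 1.* Suppose that the proposition fails for infinitely many primes. For each of them, choose a counterexample, with $\mathbf X$ uniform on $\mathbf v+C$.

*Approximating the leakage functions.* Put $\delta=\varepsilon/(nq^n)$ and $P_i(x)=(\mathbf 1[f_i(x)=a])_{a\in[q]}$. We claim that there are nilmanifolds $G_i/\Gamma_i$, $p$-periodic polynomial sequences $g_i$, and Lipschitz maps $\Psi_i:G_i/\Gamma_i\to\Delta_q$ such that
$$\|P_{i,a}-\Psi_{i,a}(g_i(\cdot)\Gamma_i)\|_{U^n}\le\delta\quad\text{for all }i,a.\tag{5}$$
Moreover, the nilmanifolds come from a finite list, and the degrees and Lipschitz constants are bounded, all independently of $p$.

We use the boosting argument of [17]. Start with a constant $\Psi_i$. If (5) fails for some $a$, Theorem 1 provides a function $\sigma$ whose correlation with the difference is at least $\kappa$. On the product of the old and new nilmanifolds, add $\kappa\sigma$ to the $a$-th coordinate of $\Psi_i$, and take the nearest point of $\Delta_q$. This projection is $1$-Lipschitz and fixes $P_i(x)$. Hence $\mathbb E_x\|P_i(x)-\Psi_i(g_i(x)\Gamma_i)\|_2^2$ decreases by at least $\kappa^2$. It starts at no more than $2$, so the process stops after at most $2/\kappa^2$ steps. This proves the claim.

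Since $d\ge2$, for any $j\ne i$ there is a codeword whose $j$-th coordinate is $0$ and whose $i$-th coordinate is $1$. Shifting $\mathbf X$ by random multiples of these codewords and applying Cauchy–Schwarz $n-1$ times gives the generalized von Neumann inequality
$$\Big|\mathbb E\prod_jh_j(X_j)\Big|\le\|h_i\|_{U^{n-1}}\le\|h_i\|_{U^n}$$
for all $h_j:\mathbb F_p\to[-1,1]$. Telescoping and using (5), we obtain, for each $\mathbf b\in[q]^n$,
$$\Big|\Pr[(f_i(X_i))_i=\mathbf b]-\mathbb E\prod_i\Psi_{i,b_i}(g_i(X_i)\Gamma_i)\Big|\le n\delta.\tag{6}$$

*Passing to the limit.* Along a subsequence, the nilmanifolds are fixed and the maps $\Psi_i$ converge uniformly, by the Arzelà–Ascoli theorem. Along a further subsequence, the laws $\nu_p$ of $(g_i(X_i)\Gamma_i)_i$ converge weakly to a measure $\nu$ on $G/\Gamma=\prod_iG_i/\Gamma_i$. Any $d$ coordinates are independent under each $\nu_p$, and hence under $\nu$.

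*Restricting to a line.* Let $\mathbf U$ be uniform on $C$ and independent of $\mathbf X$. The points $\mathbf X+x\mathbf U$, $x\in\mathbb F_p$, are pairwise independent and uniform on $\mathbf v+C$. Thus, for continuous $F$ on $G/\Gamma$ and fixed $\beta\in(0,1]$, the average
$$\mathbb E_{x\in[\lfloor\beta p\rfloor]}F\big((g_i(X_i+xU_i)\Gamma_i)_i\big)$$
has mean $\int F\,d\nu_p$ and variance $O_{F,\beta}(1/p)$.

Apply Chebyshev's inequality and a diagonal argument to a countable dense set of functions $F$ and all rational $\beta$. This lets us fix $\mathbf X$ and $\mathbf U$ for each $p$ so that all these averages converge to $\int F\,d\nu$. After lifting $X_i$ and $U_i$ to integers, the sequences $x\mapsto(g_i(X_i+xU_i))_i$ satisfy the hypotheses of Lemma 6. Hence $\nu=a\,m_H$ for some $a\in G$ and some rational $H$.

Take this subgroup $H$ together with the limiting maps $y\mapsto\Psi_i(a_iy)$. They form a $d$-wise independent connected model. By (6), its output is within statistical distance $nq^n\delta/2+o(1)=\varepsilon/2+o(1)$ of $(f_i(X_i))_i$ along the subsequence. This contradicts the choice of the counterexamples. ∎

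## Appendix B. Proof of the Small Variance Estimate

*Proof of Lemma 2.* Using fresh independent randomness, replace each $Z_i$ by a variable of modulus one whose conditional mean is $Z_i$. This preserves $d$-wise independence and all the expectations in the statement. After a rotation, we may also assume that $\mathbb EZ_i\ge0$. Write $Z_i=\exp(\mathrm i\theta_i)$ with $|\theta_i|\le\pi$. Then
$$\sum_i\mathbb E(1-\cos\theta_i)\le d/1000.$$

Put $S=\sum_i(\theta_i-\mathbb E\theta_i)$, and let $\widetilde S$ be the corresponding sum of fully independent copies. The function $(e^x-1-x)/x^2$ is increasing, and $1-\cos\theta\ge2\theta^2/\pi^2$ for $|\theta|\le\pi$. Hence
$$e^{\pm2\theta}-1\mp2\theta\le\tfrac12(e^{2\pi}-1-2\pi)(1-\cos\theta)\le300(1-\cos\theta).$$
Using $y\le e^{y-1}$, we obtain
$$\mathbb Ee^{\pm2\widetilde S}\le\prod_i\exp\big(\mathbb E[e^{\pm2\theta_i}-1\mp2\theta_i]\big)\le e^{0.3d}.$$

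Let $k$ be the largest even integer at most $d$. The moments of $S$ and $\widetilde S$ agree up to order $k$. Taylor's theorem therefore gives
$$\big|\mathbb Ee^{\mathrm iS}-\mathbb Ee^{\mathrm i\widetilde S}\big|\le\frac{2\,\mathbb E\widetilde S^k}{k!}\le2^{1-k}\,\mathbb E\cosh(2\widetilde S)\le4\cdot2^{-d}e^{0.3d}\le4e^{-d/3}.$$
The left side equals $|\mathbb E\prod_iZ_i-\prod_i\mathbb EZ_i|$, which completes the proof. ∎
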